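# Critical growth for Fokker–Planck–Kolmogorov inclusions of the mean field type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far linear growth can be relaxed in the theory of Fokker–Planck–Kolmogorov inclusions of the mean field type, within the scale of Khasminskii conditions of variable order $2+\varepsilon(|x|)$. Here $\varepsilon$ is continuous with values in $[0,1]$, and the right-hand side is upper semicontinuous with nonempty compact convex values. If $\int_1^\infty\varepsilon(r)r^{-1}dr=\infty$, then solutions exist for every initial measure with finite second moment, solution sets are compact, and optimal processes exist for lower semicontinuous costs that are convex in the coefficients and have a quadratic lower bound. If the integral converges, each of these conclusions fails for some right-hand side. In particular, in every dimension there is then an autonomous single-valued equation, with diffusion matrix at least the identity and coefficients Lipschitz on bounded sets, that has no solution in the quadratic Wasserstein space for any initial measure on any time interval.

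**MSC:** 35Q84, 34G25, 49J21, 60H10.

## 1. Introduction

This paper concerns the growth conditions under which one can solve the Fokker–Planck–Kolmogorov (FPK) inclusion of the mean field type
$$
\partial_tm_t=L_t^*m_t,\qquad L_t\phi=\nabla\phi\,b(t,x)+\tfrac12\operatorname{tr}\big(\nabla^2\phi\,A(t,x)\big),\qquad (b,A)(t,x)\in F(t,x,m_t). \tag{1.1}
$$
The problem was introduced by Averboukh [2] for convex-valued mappings $F$ that are upper semicontinuous, the measures being compared in the Wasserstein metric $W_2$. He proved that solutions exist, that solution sets are compact, and that the related control problem has a minimizer. His assumptions let the drift grow linearly and the diffusion matrix quadratically.

Without mean field interaction, the usual replacement for linear growth is the Khasminskii condition [12]. In the present setting it reads
$$
2x^\top\beta+\operatorname{tr}\Sigma\le C\Big(1+|x|^2+\int|z|^2m(dz)\Big),\qquad(\beta,\Sigma)\in F(t,x,m). \tag{1.2}
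$$
It gives the same bound on second moments as linear growth does. One might therefore expect the results of [2] to hold under (1.2).

They do not. We construct autonomous coefficients $b(x,m)$ and $A(x,m)\ge I_d$, Lipschitz on bounded sets and satisfying $2x^\top b+\operatorname{tr}A\equiv d$, for which (1.1) has no solution, whatever the initial measure and however short the time interval.

We also find exactly how much (1.2) must be strengthened. Add the term $\varepsilon(|x|)\,x^\top\Sigma x/(1+|x|^2)$ to its left-hand side, where $\varepsilon$ is continuous with values in $[0,1]$. The three results of [2] extend to all upper semicontinuous mappings with nonempty compact convex values satisfying the resulting inequality if and only if
$$
\int_1^\infty\frac{\varepsilon(r)}{r}\,dr=\infty. \tag{1.3}
$$
For example, under (1.2) the diffusion matrix may grow like $|x|^2\log|x|$, whereas growth like $|x|^2\log^{1+\delta}|x|$, for any $\delta>0$, admits an equation without solutions.

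We now turn to earlier work. Lyapunov conditions for single-valued equations were studied by Hammersley, Šiška and Szpruch [9], and recently by Hong, Liu and Stannat [11]. These papers assume that the coefficients are narrowly continuous on the sublevel sets of the Lyapunov moment. For the Lyapunov function $|x|^2$ this excludes dependence on the second moment itself. Our example shows that this assumption cannot be replaced by $W_2$-continuity, or even by local Lipschitz continuity in $W_2$.

Hong, Hu and Liu [10] allow $W_2$-continuous coefficients with a diffusion matrix of quadratic growth. Kumar, Neelima, Reisinger and Stockinger [14] allow faster growth under monotonicity and a coercivity condition of fixed order $p>2$. Both papers construct strong solutions, which we do not discuss, and both use initial moments of order greater than two. Their growth conditions imply ours with a constant $\varepsilon>0$. Scheutzow [15] showed that local Lipschitz continuity does not give uniqueness for McKean–Vlasov equations.

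The example draws on two known phenomena. The first is that a positive diffusion $dY=\sigma(Y)dW$ loses expectation when $\int^\infty y\sigma^{-2}(y)dy<\infty$; see Delbaen and Shirakawa [4] and Kotani [13]. This is the origin of the integral in (1.3). We track the loss by a form of Dupire's equation, which was studied for strict local martingales by Ekström and Tysk [6]. Such a loss is by itself no obstacle to existence.

The second is the failure of Peano's theorem in infinite dimensions. The square root in our formula (8.1) plays the same role as in Dieudonné's example in $c_0$ [5]. Continuous differential equations in Banach spaces with no solutions at all were constructed by Godunov [7] and by Hájek and Johanis [8]. Those vector fields cannot be locally Lipschitz, while our coefficients are.

Section 2 fixes the notation, and Section 3 states the results. In Section 4 we adapt the moment gauge function of [2] to condition (1.3). Section 5 proves the positive theorem. Sections 6 and 7 study a class of radial FPK equations and estimate their loss of second moment. The counterexamples are constructed in Section 8.

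## 2. Preliminaries

- $\mathbb B_R$ is the closed ball in $\mathbb R^d$ of radius $R$ centered at the origin. $S_d^+$ is the set of symmetric nonnegative $d\times d$ matrices, and $\|\cdot\|_F$ is the Frobenius norm.
- $\mathscr P^2=\mathscr P^2(\mathbb R^d)$ is the set of probability measures with $\mathcal M_2^2(m)\triangleq\int|x|^2m(dx)<\infty$, endowed with the metric $W_2$. A subset is relatively compact if and only if its second moments are uniformly integrable [1, Proposition 7.1.5]. The symbol $\sharp$ denotes the push-forward.
- An upper semicontinuous mapping with compact values has a closed graph and is bounded on compact sets.
- A *flow* is a narrowly continuous mapping $[0,T]\ni t\mapsto m_t\in\mathscr P^2$. The words "almost everywhere" refer to the measure $m_t(dx)dt$.
- Let $b$ and $A$ be Borel and integrable on each $[0,T]\times\mathbb B_R$ with respect to $m_t(dx)dt$. The flow solves $\partial_tm_t=L_t^*m_t$ in the sense of distributions if and only if
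$$
\int\varphi(t,\cdot)\,dm_t-\int\varphi(s,\cdot)\,dm_s=\int_s^t\!\!\int(\partial_\tau+L_\tau)\varphi\,dm_\tau\,d\tau \tag{2.1}
$$
for all $s<t$ and all $\varphi\in C^{1,2}([0,T]\times\mathbb R^d)$ that are constant for large $|x|$.

## 3. Main results

Let $F:[0,T]\times\mathbb R^d\times\mathscr P^2\rightrightarrows\mathbb R^d\times S_d^+$.

**Definition 3.1.** A flow with $\sup_t\mathcal M_2(m_t)<\infty$ is a solution of (1.1) if it satisfies (2.1) for some $b,A$ such that $(b,A)(t,x)\in F(t,x,m_t)$ almost everywhere.

As in [2], $\mathcal S_F(\nu)$ denotes the set of solutions with $m_0=\nu$, and $\mathcal E_F(\nu)$ denotes the set of corresponding triples $((m_t),b,A)$. We put $\mathcal S_F(\mathcal K)\triangleq\bigcup_{\nu\in\mathcal K}\mathcal S_F(\nu)$. We do not require solutions to be continuous in $W_2$, and the nonexistence proofs do not use the moment bound in Definition 3.1.

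Fix a continuous function $\varepsilon:[0,\infty)\to[0,1]$. It need not be monotone.

**Hypothesis 3.2.** The mapping $F$ is upper semicontinuous, its values are nonempty, compact and convex, and there is $C_F\geq0$ such that, for all $(\beta,\Sigma)\in F(t,x,m)$,
$$
2x^\top\beta+\operatorname{tr}\Sigma+\varepsilon(|x|)\frac{x^\top\Sigma x}{1+|x|^2}\le C_F\big(1+|x|^2+\mathcal M_2^2(m)\big). \tag{3.1}
$$

For constant $\varepsilon$, this is a Lyapunov condition for the function $(1+|x|^2)^{(2+\varepsilon)/2}$. The growth assumption of [2] implies (3.1) with $\varepsilon\equiv1$, while (1.2) is the case $\varepsilon\equiv0$.

The control problem is to minimize
$$
J[(m_t),b,A]\triangleq G(m_T)+\int_0^T\!\!\int f\big(t,x,m_t,b(t,x),A(t,x)\big)m_t(dx)\,dt
$$
over $\mathcal E_F(\nu)$. The infimum, which may equal $+\infty$, is denoted by $\operatorname{Val}(\nu)$.

**Hypothesis 3.3.** The real functions $G$ and $f$ are lower semicontinuous, and $f$ is convex in $(\beta,\Sigma)$. For each compact $\mathcal K\subset\mathscr P^2$ there is $c$ such that $f(t,x,m,\beta,\Sigma)\ge-c(1+|x|^2)$ whenever $m\in\mathcal K$ and $(\beta,\Sigma)\in F(t,x,m)$.

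**Theorem 3.4.** *Assume (1.3) and Hypothesis 3.2. Then:*

1. *$\mathcal S_F(\nu)$ is nonempty for every $\nu\in\mathscr P^2$;*
2. *$\mathcal S_F(\mathcal K)$ is a compact subset of $C([0,T];\mathscr P^2)$ for every compact $\mathcal K\subset\mathscr P^2$;*
3. *under Hypothesis 3.3, $J$ attains its infimum on each $\mathcal E_F(\nu)$, and $\operatorname{Val}$ is lower semicontinuous.*

The next theorem is the principal result.

**Theorem 3.5.** *Suppose that (1.3) fails, and let $d\ge1$. There is a mapping $(b,A):\mathbb R^d\times\mathscr P^2\to\mathbb R^d\times S_d^+$ with the following properties:*

1. *it is Lipschitz on bounded sets and bounded on each $\mathbb B_R\times\mathscr P^2$;*
2. *$2x^\top b+\operatorname{tr}A=d$, $A\ge I_d$ and $\varepsilon(|x|)A\le(1+|x|^2)I_d$, so that $F\triangleq\{(b,A)\}$ satisfies Hypothesis 3.2;*
3. *$\mathcal S_F(\nu)=\varnothing$ for every $\nu\in\mathscr P^2$ and every $T>0$.*

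By Itô's formula, the corresponding McKean–Vlasov equation has no weak solution with laws in $\mathscr P^2$.

Compactness and the existence of optimal processes fail even when solutions exist.

**Theorem 3.6.** *Suppose that (1.3) fails, and let $d\ge1$. There is a continuous segment-valued mapping $F=F(x)$ satisfying Hypothesis 3.2 such that, for all $\nu\in\mathscr P^2$ and $T>0$:*

1. *the set $\{m_T:(m_t)\in\mathcal S_F(\nu)\}$ is not relatively compact in $\mathscr P^2$;*
2. *for some continuous nonnegative $G$ and $f$ satisfying Hypothesis 3.3, $\operatorname{Val}(\nu)=0$ and the infimum is not attained.*

Finally, existence can fail when the interaction is only a bounded, additive, globally Lipschitz term in the drift. In this example the diffusion is degenerate and the initial measure is prescribed.

**Theorem 3.7.** *Suppose that (1.3) fails, and let $d=2$. There are smooth mappings $b_0(x)$, $\sigma(x)$ and a bounded 1-Lipschitz mapping $b_1:\mathscr P^2\to\mathbb R^2$ such that*
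$$F(x,m)\triangleq\{(b_0(x)+b_1(m),\ \sigma(x)\sigma^\top(x))\}$$
*satisfies Hypothesis 3.2, and $\mathcal S_F(\delta_{(1,0)})=\varnothing$ for every $T>0$.*

## 4. Moment gauge function

We use a construction of de la Vallée Poussin type, as in [2, Section 4]. The additional requirement is that the convexity of the gauge be bounded in terms of $\varepsilon$.

**Proposition 4.1.** *Assume (1.3), and let $\mathcal K\subset\mathscr P^2$ be compact. There is $h\in C^2([0,\infty))$ such that*

- (G1) $h(0)=h'(0)=1$ *and* $0\le h''(y)\le q(y)\triangleq\dfrac{\varepsilon(\sqrt y)}{2(1+y)}$;
- (G2) $h(y)/y\to\infty$ *as* $y\to\infty$;
- (G3) $(1+y)h'(y)\le2h(y)$;
- (G4) $\sup_{\nu\in\mathcal K}\int h(|x|^2)\nu(dx)<\infty$.

*Proof.* By (1.3), $\int_0^\infty q=\infty$. Hence we can choose $0<R_1<R_2<\dots$ tending to infinity such that
$$
\sup_{\nu\in\mathcal K}\int_{|x|^2\ge R_n}|x|^2\nu(dx)\le2^{-n},\qquad\int_{R_n}^{R_{n+1}}q>1.
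$$
Take continuous functions $q_n$ supported in $(R_n,R_{n+1})$, with $0\le q_n\le q$ and $\int q_n=1$. Define $h$ by $h''=\sum_nq_n$ and $h(0)=h'(0)=1$.

Property (G1) is clear. Property (G2) follows from $h'(R_{n+1})=n+1$. Since
$$\big((1+y)h'-2h\big)'=(1+y)h''-h'\le\tfrac12-1<0,$$
we get (G3). Finally,
$$
h(y)\le1+yh'(y)\le1+y+\sum_ny\mathbf 1_{\{y\ge R_n\}},
$$
so the integral in (G4) is at most $2+\mathcal M_2^2(\nu)$. ∎

## 5. A priori bounds and construction of solutions

### 5.1. A priori bounds

The first lemma is the usual Lyapunov estimate; compare [3, Section 7.1].

**Lemma 5.1.** *Let a flow satisfy (2.1). Let $V\in C^{1,2}$ be nonnegative and tend to infinity as $|x|\to\infty$, uniformly in $t$. Suppose that $(\partial_t+L_t)V\le cV+k(t)$ almost everywhere, where $c\ge0$ and $k\ge0$ is integrable. Then*
$$
\int V(t,\cdot)\,dm_t\le e^{ct}\Big(\int V(0,\cdot)\,dm_0+\int_0^tk\Big).
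$$

*Proof.* Let $\psi$ be smooth, concave and nondecreasing, with $\psi(s)=s$ on $[0,1]$ and $\psi$ constant on $[2,\infty)$. Put $\psi_N(s)\triangleq N\psi(s/N)$. Concavity gives
$$(\partial_t+L_t)\psi_N(V)\le\psi_N'(V)(cV+k)\le c\psi_N(V)+k.$$
Apply (2.1) and Gronwall's inequality, and let $N\to\infty$. ∎

**Lemma 5.2.** *Assume (1.3) and Hypothesis 3.2, and let $\mathcal K$ and $h$ be as in Proposition 4.1. Every solution starting in $\mathcal K$ takes values in the compact set*
$$\mathcal K'\triangleq\Big\{m:\int h(|x|^2)m(dx)\le C_1\Big\},$$
*where $C_1$ depends only on $\mathcal K$, $h$, $C_F$ and $T$.*

*Proof.* Lemma 5.1 with $V=1+|x|^2$ gives
$$
1+\mathcal M_2^2(m_t)\le e^{C_FT}\Big(1+\mathcal M_2^2(m_0)+C_F\int_0^t\mathcal M_2^2(m_s)ds\Big).
$$
By Gronwall's inequality, $\mathcal M_2^2(m_t)\le C_2$ with $C_2=C_2(\mathcal K,C_F,T)$.

Now take $V(x)=h(|x|^2)$. Using (G1), the bound $h'\ge1$, (3.1) and (G3), we obtain
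$$
\begin{aligned}
L_tV&=h'\cdot(2x^\top b+\operatorname{tr}A)+2h''\cdot x^\top Ax\\
&\le h'\cdot\Big(2x^\top b+\operatorname{tr}A+\varepsilon(|x|)\frac{x^\top Ax}{1+|x|^2}\Big)\le2C_F(1+C_2)V.
\end{aligned}
$$
Lemma 5.1 and (G4) provide the constant $C_1$. The set $\mathcal K'$ is closed, and it is relatively compact by (G2). ∎

### 5.2. Passage to the limit

Let $\pi_n$ be the metric projection onto $\mathbb B_n$, and let $\lambda_n(x)\triangleq1\wedge(n+1-|x|)^+$. Put
$$
F_n(t,x,m)\triangleq\lambda_n(x)F(t,x,\pi_n\sharp m),\qquad F_\infty\triangleq F,\qquad\pi_\infty\triangleq\operatorname{Id}.
$$
All these mappings satisfy Hypothesis 3.2 with the constant $C_F$. For finite $n$ the mapping $F_n$ is bounded, because the measures supported in $\mathbb B_n$ form a compact set.

The next lemma uses the relaxation argument of [2, Sections 6 and 7].

**Lemma 5.3.** *Assume (1.3) and Hypothesis 3.2. Let $\nu^k\to\nu$ in $\mathscr P^2$, let $n_k\in\mathbb N\cup\{\infty\}$ tend to infinity, and let $((m_t^k),b^k,A^k)\in\mathcal E_{F_{n_k}}(\nu^k)$. Then a subsequence of $(m_t^k)$ converges in $C([0,T];\mathscr P^2)$ to the flow of some triple $((m_t),b,A)\in\mathcal E_F(\nu)$. If all $n_k=\infty$ and Hypothesis 3.3 holds, then along this subsequence*
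$$J[(m_t),b,A]\le\liminf_k J[(m_t^k),b^k,A^k].$$

*Proof.* Apply Lemma 5.2 to $\mathcal K=\{\nu,\nu^1,\nu^2,\dots\}$. The measures $m_t^k$ lie in $\mathcal K'$. Since $h$ is increasing, so do the measures $\tilde m_t^k\triangleq\pi_{n_k}\sharp m_t^k$. Uniform integrability of second moments gives $\sup_tW_2(\tilde m_t^k,m_t^k)\to0$.

The mapping $F$ is bounded on $[0,T]\times\mathbb B_R\times\mathcal K'$. Thus $(b^k,A^k)$ are essentially bounded on $[0,T]\times\mathbb B_R$, uniformly in $k$. For each $\phi\in C_c^\infty(\mathbb R^d)$, the functions $t\mapsto\int\phi\,dm_t^k$ therefore have a common Lipschitz constant.

Choose a sequence $\phi_j\in C_c^\infty(\mathbb R^d)$, $|\phi_j|\le1$, that separates measures. The metric $\sum_j2^{-j}|\int\phi_j\,d(m-m')|$ is $W_2$-continuous, so it is uniformly equivalent to $W_2$ on the compact set $\mathcal K'$. Hence the flows are equicontinuous in $W_2$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a flow $(m_t)$ with $m_0=\nu$.

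Let $\chi^k$ be the image of $m_t^k(dx)dt$ under
$$(t,x)\mapsto\big(t,x,\tilde m_t^k,b^k(t,x),A^k(t,x)\big).$$
The bounds above make these measures tight. Pass to a subsequence converging narrowly to a measure $\chi$. The marginal of $\chi$ in the first three variables is the image of $m_t(dx)dt$ under $(t,x)\mapsto(t,x,m_t)$. The graph of $F$ is closed, and its complement has $\chi^k$-measure at most $\int_0^Tm_t^k(|x|>n_k)dt$, which tends to zero. So $\chi$ is concentrated on this graph.

Define $(b,A)(t,x)$ as the conditional mean of $(\beta,\Sigma)$ under $\chi$ given $(t,x)$. Almost everywhere, it belongs to the compact convex set $F(t,x,m_t)$. For $\varphi\in C_c^{1,2}((0,T)\times\mathbb R^d)$, the function
$$\partial_t\varphi+\nabla\varphi\,\beta+\tfrac12\operatorname{tr}(\nabla^2\varphi\,\Sigma)$$
is continuous, is essentially bounded by one constant for all $\chi^k$ and $\chi$, and has zero $\chi^k$-integral. Its $\chi$-integral is therefore zero. This proves that $((m_t),b,A)\in\mathcal E_F(\nu)$.

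For the last assertion, take the constant $c$ that Hypothesis 3.3 gives for $\mathcal K'$. The function $(f+c(1+|x|^2))^+$ is nonnegative and lower semicontinuous. It equals $f+c(1+|x|^2)$ almost everywhere for all $\chi^k$ and $\chi$. Since $\int|x|^2d\chi^k\to\int|x|^2d\chi$, we obtain $\int f\,d\chi\le\liminf\int f\,d\chi^k$. Jensen's inequality and the lower semicontinuity of $G$ finish the proof. ∎

*Proof of Theorem 3.4.* We use the following special case of the existence theorem in [2, Section 3]: an inclusion whose right-hand side is bounded and upper semicontinuous, with nonempty compact convex values, has a solution in $C([0,T];\mathscr P^2)$ for each initial measure in $\mathscr P^2$.

Thus $\mathcal E_{F_k}(\nu)\ne\varnothing$ for each $k\in\mathbb N$, and Lemma 5.3 with $n_k=k$ gives the first statement. Lemma 5.3 with $n_k=\infty$ gives the second.

Applying the lemma to a minimizing sequence produces a minimizer. Finally, let $\nu^k\to\nu$, and pass to a subsequence realizing $\liminf\operatorname{Val}(\nu^k)$. The lemma, applied to minimizers for $\nu^k$, gives $\operatorname{Val}(\nu)\le\liminf\operatorname{Val}(\nu^k)$. ∎

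## 6. Radial FPK equations

Let $\kappa\in\{0,1\}$, and let $v:[0,T]\times[0,\infty)\to[0,\infty)$ be Borel and locally bounded. In this section and the next, $(m_t)$ is any flow satisfying (2.1) with
$$
b(t,x)=-\tfrac d2\,v(t,|x|^2)\,x,\qquad A(t,x)=\big(\kappa+v(t,|x|^2)|x|^2\big)I_d. \tag{6.1}
$$
For a smooth function $\Phi$ of the variable $y=|x|^2$,
$$
L_t[\Phi(|x|^2)]=\kappa d\,\Phi'(y)+a(t,y)\Phi''(y),\qquad a(t,y)\triangleq2y\big(\kappa+v(t,y)y\big). \tag{6.2}
$$
Formally, the second moment grows at the rate $\kappa d$. We define its *loss* $\Lambda$ and the *tail function* $U_m$ by
$$
\Lambda(t)\triangleq\mathcal M_2^2(m_0)+t\kappa d-\mathcal M_2^2(m_t),\qquad U_m(y)\triangleq\int(|x|^2-y)^+m(dx).
$$
Put $M\triangleq\mathcal M_2^2(m_0)+Td$ and
$$
P(t,y)\triangleq U_{m_t}(y)+\Lambda(t)=\mathcal M_2^2(m_0)+t\kappa d-\int(|x|^2\wedge y)\,m_t(dx).
$$
By the last expression, $P$ is jointly continuous. It is convex and nonincreasing in $y$, and $P(t,y)\to\Lambda(t)$ as $y\to\infty$. On $(0,\infty)$, the measure $\partial_y^2P(t,\cdot)$ is the law of $|x|^2$ under $m_t$.

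**Lemma 6.1.**

1. *In the sense of distributions on $(0,T)\times(0,\infty)$,*
$$a\,\partial_y^2P\le\partial_tP\le a\,\partial_y^2P+Md/y.$$
2. *$P$ and $\Lambda$ are nondecreasing in $t$, and $0\le\Lambda\le P\le M$.*
3. *If $v$ is bounded on $[s,t]\times[0,\infty)$, then $\Lambda(s)=\Lambda(t)$.*

*Proof.* For $\zeta\in C_c^\infty((0,\infty))$, put $\Phi(z)\triangleq\int\zeta(y)(y-z)^+dy$. Then $\Phi(|x|^2)$ is smooth and compactly supported, $\Phi'(z)=-\int_z^\infty\zeta$, and $\Phi''=\zeta$. Since $z\wedge y=y-(y-z)^+$, formulas (2.1) and (6.2) give
$$
\begin{aligned}
\int\zeta(y)\big[P(t,y)-P(s,y)\big]dy=\int_s^t\Big[&\int a(\tau,|x|^2)\zeta(|x|^2)\,m_\tau(dx)\\
&+\kappa d\int\zeta(y)\,m_\tau(|x|^2>y)\,dy\Big]d\tau.
\end{aligned}\tag{6.3}
$$
The right-hand side is nonnegative for $\zeta\ge0$. Together with $\Lambda(0)=0$, this gives the second statement. In particular $\mathcal M_2^2(m_\tau)\le M$, so $m_\tau(|x|^2>y)\le M/y$. Now (6.3) gives the first statement.

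For the third, fix $\zeta\ge0$ supported in $[1,2]$ with $\int\zeta=1$, and insert $R^{-1}\zeta(y/R)$ in (6.3). As $R\to\infty$, the left-hand side tends to $\Lambda(t)-\Lambda(s)$. For $R\geq1$, the expression in square brackets on the right is at most
$$C\int_{|x|^2\ge R}|x|^2m_\tau(dx)+Md/R.$$
Its integral over $[s,t]$ tends to zero by dominated convergence. ∎

The next lemma says that these distributional inequalities hold in the viscosity sense.

**Lemma 6.2.** *Let $Q=[\bar t-r^2,\bar t]\times[\bar y-r,\bar y+r]\subset[0,T]\times(0,\infty)$, where $r>0$. Let $B\in C^{1,2}(Q)$ equal $P$ at $(\bar t,\bar y)$. Let $v_*$ be continuous and positive on $Q$, and put $a_*\triangleq2\bar y(\kappa+v_*(\bar t,\bar y)\bar y)$.*

1. *If $P\ge B$ and $v\ge v_*$ on $Q$, then $\partial_tB\ge a_*\partial_y^2B$ at $(\bar t,\bar y)$.*
2. *If $P\le B$ and $v\le v_*$ on $Q$, then $\partial_tB\le a_*\partial_y^2B+Md/\bar y$ at $(\bar t,\bar y)$.*

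*Proof.* Suppose that the conclusion fails. In the first case, put $D\triangleq P-B$ and take a constant $a_0>0$ slightly smaller than $a_*$. In the second, put $D\triangleq B-P$ and take $a_0$ slightly larger than $a_*$.

Recall that $\partial_y^2P\ge0$. After decreasing $r$, Lemma 6.1 gives in both cases
$$\partial_tD-a_0\partial_y^2D\ge\delta>0$$
in the sense of distributions inside $Q$. Moreover, $D\ge0$ on $Q$. Hence the continuous function
$$
E\triangleq D-\frac{\delta}{1+2a_0}\big(r^2-(\bar t-t)-(y-\bar y)^2\big)
$$
satisfies $\partial_tE-a_0\partial_y^2E\ge0$ and is nonnegative on the bottom and lateral sides of $Q$.

Apply the classical minimum principle to mollifications of $E$ on smaller rectangles, and pass to the limit using uniform continuity. This gives $E\ge0$ on $Q$. But $E(\bar t,\bar y)<0$, because $D(\bar t,\bar y)=0$. ∎

**Lemma 6.3.** *Suppose that $v$ is continuous and positive, and that $\kappa=1$ or $m_0\ne\delta_0$. Then $U_{m_t}(y)>0$ for all $t\in(0,T]$ and $y\ge0$.*

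*Proof.* We use a barrier of Hopf type. Fix $t>0$ and $\xi_0\in\operatorname{supp}m_0$, with $\xi_0\ne0$ if $\kappa=0$. Let $\xi(s)$, $s\in[0,t]$, move from $\xi_0$ with constant velocity to an arbitrarily distant point. If $\kappa=1$, put $r\triangleq1$. If $\kappa=0$, let the motion be radially outward and put $r\triangleq|\xi_0|/2$.

Set $p(s,x)\triangleq r^2-|x-\xi(s)|^2$. On the compact set $\{p\ge0\}$ the coefficients are bounded, and $A=\alpha I_d$ with $\alpha\ge\alpha_0>0$. Since $|\nabla p|^2=4(r^2-p)$, the function $\varphi\triangleq e^{Ns}(p^+)^3$ satisfies on this set
$$
\begin{aligned}
(\partial_s+L_s)\varphi&=e^{Ns}p\big[Np^2+3p(\partial_s+L_s)p+3\alpha|\nabla p|^2\big]\\
&\ge e^{Ns}p\big[Np^2-Cp+12\alpha_0r^2\big].
\end{aligned}
$$
This is nonnegative for large $N$. By (2.1), $\int\varphi(t,\cdot)dm_t\ge\int\varphi(0,\cdot)dm_0>0$. Thus $m_t$ has unbounded support. ∎

## 7. Loss of the second moment

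From now on, suppose that (1.3) fails. Fix a smooth function $\gamma$ on $[0,\infty)$ such that
$$
\varepsilon(\sqrt y)+(1+y)^{-1/2}\le\gamma(y)\le\varepsilon(\sqrt y)+2(1+y)^{-1/2}. \tag{7.1}
$$
Then $\int_1^\infty\gamma(y)y^{-1}dy<\infty$.

We prove two estimates. A lower bound on $v$ forces a loss, and an upper bound on $v$ limits the rate of loss. Both bounds involve the tail function at the two points $y$ and $2y$. This form allows comparison with barriers: when a barrier first touches $P$ at $y$, it also bounds $P$ at $2y$ in the direction we need.

**Proposition 7.1.** *Under the assumptions of Lemma 6.3, suppose that, for all $t\in[0,T]$ and $y\ge1$,*
$$
\frac1{v(t,y)}\le\gamma(y)+2\Big(\sqrt{U_{m_t}(y)}-\sqrt{U_{m_t}(2y)}\Big). \tag{7.2}
$$
*Then $\Lambda(T)>0$.*

*Proof.* Suppose that $\Lambda(T)=0$. Then $\Lambda\equiv0$ and $P(t,y)=U_{m_t}(y)$. By Lemma 6.3, $P>0$ on $\Omega\triangleq[T/2,T]\times[1,\infty)$.

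Define
$$
w(y)\triangleq2\int_y^\infty\big(1-\sqrt{y/z}\big)\frac{\gamma(z)}z\,dz.
$$
This function is positive and tends to zero at infinity. Differentiation gives
$$
w'(y)=-y^{-1/2}\int_y^\infty\gamma(z)z^{-3/2}dz,\qquad y^2w''=\gamma+\tfrac12y|w'|.
$$
For $\eta\ge0$, the function $w_\eta(y)\triangleq w(y)-\eta\log y$ is therefore decreasing and convex, and
$$
y^2w_\eta''(y)\ge\gamma(y)+\tfrac12y|w_\eta'(y)|\ge\gamma(y)+\tfrac12\big(w_\eta(y)-w_\eta(2y)\big). \tag{7.3}
$$

Choose $y_2>1$ with $w(y_2)<T/2$, and put
$$\phi_\eta(t,y)\triangleq w_\eta(y)-w(y_2)+t-T/2.$$
We have $\phi_\eta\le\phi_0$ on $\Omega$, and $\phi_0(T/2,y)\le0$ for $y\ge y_2$. By compactness there is $c\in(0,1/4]$, independent of $\eta$, such that $\sqrt P>c\phi_\eta$ at all points of $\Omega$ with $t=T/2$ or $y=1$.

We claim that $\sqrt P>c\phi_\eta$ on $\Omega$ for each $\eta>0$. The set where this fails is compact, because $\phi_\eta<0$ for large $y$. If it is nonempty, take a point $(\bar t,\bar y)$ in it with the least time coordinate. Then $\bar t>T/2$ and $\bar y>1$. Moreover, $\sqrt P\ge c\phi_\eta$ on $\Omega\cap\{t\le\bar t\}$, with equality at $(\bar t,\bar y)$. In particular, $\phi_\eta$ is positive near that point.

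Use this inequality at $(\bar t,2\bar y)$. From (7.2) and (7.3),
$$
\frac1{v(\bar t,\bar y)}\le\gamma(\bar y)+2c\big(w_\eta(\bar y)-w_\eta(2\bar y)\big)\le\bar y^2w_\eta''(\bar y).
$$
Thus $a(\bar t,\bar y)w_\eta''(\bar y)\ge2$. For $B\triangleq c^2\phi_\eta^2$ we obtain, at $(\bar t,\bar y)$,
$$
a\,\partial_y^2B\ge2c^2\phi_\eta\,a\,w_\eta''\ge4c^2\phi_\eta>2c^2\phi_\eta=\partial_tB.
$$
This contradicts the first part of Lemma 6.2 with $v_*=v$, and the claim follows.

Letting $\eta\to0$ gives $\sqrt{P(T,y)}\ge c\,(T/2-w(y_2))>0$ for all $y\ge1$. This is impossible, since $P(T,y)\to\Lambda(T)=0$. ∎

**Proposition 7.2.** *Suppose that there are $\rho>0$ and $y_0\geq0$ such that, for all $t\in[0,T]$ and $y\ge y_0$,*
$$
v(t,y)\le v_*(t,y)\triangleq\Big[(1+y)^{-1/2}+\frac{P(t,y)-P(t,2y)}\rho\Big]^{-1}. \tag{7.4}
$$
*Then $\Lambda(t)-\Lambda(s)\le17\rho(t-s)$ whenever $0\le s<t\le T$.*

*Proof.* Fix $s<T$ and $y_1\ge y_0\vee1$ such that $(4+d)M/y_1<\rho$. Put $g(y)\triangleq My_1/y$. For all sufficiently small $\eta>0$,
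$$
g(y)<4\eta\quad\Longrightarrow\quad(1+y)^{1/2}g(y)\le4\rho. \tag{7.5}
$$
On $[s,T]\times[y_1,\infty)$, consider
$$
B(t,y)\triangleq P(s,y_1)+17\rho(t-s)+g(y)+\eta(1+\log y).
$$
We have $B>P$ at $t=s$, because $P$ is nonincreasing in $y$. We also have $B>M\ge P$ at $y=y_1$ and for large $y$.

Suppose that $P\ge B$ somewhere, and take such a point $(\bar t,\bar y)$ with the least time coordinate. Then $\bar t>s$, $\bar y>y_1$, and $P\le B$ for $t\le\bar t$, with equality at $(\bar t,\bar y)$. Writing $\bar g\triangleq g(\bar y)$, we get
$$
P(\bar t,\bar y)-P(\bar t,2\bar y)\ge B(\bar t,\bar y)-B(\bar t,2\bar y)=\tfrac12\bar g-\eta\log2.
$$
If $\bar g\ge4\eta$, the right-hand side is at least $\bar g/4$, so
$$v_*(\bar t,\bar y)\,\bar g\le4\rho.$$
If $\bar g<4\eta$, the same bound follows from (7.5).

The function $v_*$ is continuous and positive. Furthermore, $\partial_y^2B\le2g/y^2$ and $\bar g\le M$. The second part of Lemma 6.2 now gives
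$$
17\rho\le\frac{4\bar g}{\bar y}+4v_*(\bar t,\bar y)\bar g+\frac{Md}{\bar y}\le16\rho+\frac{(4+d)M}{y_1}<17\rho.
$$
This contradiction shows that $P<B$ everywhere. Let first $\eta\to0$, then $y\to\infty$, and finally $y_1\to\infty$. ∎

## 8. Construction of the counterexamples

### 8.1. An equation without solutions

*Proof of Theorem 3.5.* Define
$$
v[m](y)\triangleq\Bigg[\gamma(y)+\frac{U_m(y)-U_m(2y)}{\sqrt{U_m(y)+(1+y)^{-1}}}\Bigg]^{-1}, \tag{8.1}
$$
$$
b(x,m)\triangleq-\tfrac d2\,v[m](|x|^2)\,x,\qquad A(x,m)\triangleq\big(1+v[m](|x|^2)\,|x|^2\big)I_d.
$$

Integration against an optimal coupling gives
$$
|U_m(y)-U_{m'}(y')|\le|y-y'|+\big(\mathcal M_2(m)+\mathcal M_2(m')\big)W_2(m,m').
$$
In (8.1), the square root and the expression in square brackets are both at least $(1+y)^{-1/2}$. This proves the first statement. The second follows from $0<v[m]\le1/\gamma$ and (7.1).

Suppose that a flow $(m_t)$ solves the equation on some interval $[0,T]$. Then the results of Sections 6 and 7 apply with $\kappa=1$ and $v(t,y)\triangleq v[m_t](y)$. Since
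$$U_{m_t}(y)-U_{m_t}(2y)=P(t,y)-P(t,2y),$$
condition (7.4) holds whenever
$$
U_{m_t}(y)+(1+y)^{-1}\le\rho^2\qquad\text{for all }t\in[0,T],\ y\ge y_0. \tag{8.2}
$$

First, by Lemma 6.1, (8.2) holds with $\rho=\sqrt{M+1}$. Since $\Lambda$ is nondecreasing, Proposition 7.2 shows that it is Lipschitz. Hence $U_{m_t}(y)=P(t,y)-\Lambda(t)$ is jointly continuous, and so is $v$.

Next, $U_{m_t}(y)$ decreases to zero as $y\to\infty$. By Dini's theorem the convergence is uniform in $t$. Thus, for every $\rho>0$, (8.2) holds with a suitable $y_0$. Proposition 7.2 gives $\Lambda(T)\le17\rho T$ for every $\rho>0$, so $\Lambda(T)=0$.

On the other hand, every $m\in\mathscr P^2$ satisfies
$$
\frac{U_m(y)-U_m(2y)}{\sqrt{U_m(y)+(1+y)^{-1}}}\le2\Big(\sqrt{U_m(y)}-\sqrt{U_m(2y)}\Big).
$$
Therefore (7.2) holds, and Proposition 7.1 gives $\Lambda(T)>0$. This is a contradiction. ∎

### 8.2. Compactness and the control problem

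*Proof of Theorem 3.6.* Put
$$
F(x)\triangleq\Big\{\big(-\tfrac d2ux,\ (1+u|x|^2)I_d\big):\ 0\le u\le1/\gamma(|x|^2)\Big\}.
$$
This mapping satisfies Hypothesis 3.2 by (7.1). Let $(b_*,A_*)$ be the selection given by $u=1/\gamma(|x|^2)$. Let $(b_n,A_n)$ be the selection given by $u=\lambda_n(x)/\gamma(|x|^2)$, with $\lambda_n$ as in Section 5.2.

Consider the SDEs with drifts $b_*$, $b_n$ and diffusion coefficients $A_*^{1/2}$, $A_n^{1/2}$. Drive them by the same Brownian motion from the same initial value with law $\nu$. Their coefficients are locally Lipschitz and $L|x|^2=d$, so they have unique global solutions $X$ and $X^n$ with bounded second moments on $[0,T]$. The corresponding flows $(m_t)$ and $(m_t^n)$ belong to $\mathcal S_F(\nu)$.

The processes $X$ and $X^n$ coincide until they leave $\mathbb B_n$. Hence $m_T^n\to m_T$ narrowly. The third part of Lemma 6.1 and Proposition 7.1 give
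$$
\mathcal M_2^2(m_T^n)=M>\mathcal M_2^2(m_T),\qquad M=\mathcal M_2^2(\nu)+Td.
$$
So no subsequence of $(m_T^n)$ converges in $W_2$. This proves the first statement.

For the second, put
$$
G(m)\triangleq1\wedge|\mathcal M_2^2(m)-M|,\qquad f(x,\Sigma)\triangleq\frac{\gamma(|x|^2)}{1+|x|^2}\,\|\Sigma-A_*(x)\|_F.
$$
These functions satisfy Hypothesis 3.3, and $f\le\sqrt d$ on the graph of $F$. Since $A_n=A_*$ on $\mathbb B_n$,
$$
J[(m_t^n),b_n,A_n]\le\sqrt d\int_0^Tm_t^n(|x|>n)\,dt\le\sqrt d\,TM/n^2.
$$
Thus $\operatorname{Val}(\nu)=0$.

A triple of zero cost would have $A=A_*$ almost everywhere. By the form of $F$, it would also have $b=b_*$ almost everywhere. Proposition 7.1 then makes its terminal cost positive. Hence the infimum is not attained. ∎

### 8.3. Additive interaction

*Proof of Theorem 3.7.* For $x=(x_1,x_2)$, put
$$
u(x)\triangleq\frac1{\gamma(|x|^2)+x_2^2},\qquad\theta(m)\triangleq\Big(1-\Big[\int x_1^2\,m(dx)\Big]^{1/2}\Big)^+,
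$$
$$
b_0(x)\triangleq\big(-\tfrac12u(x)x_1,\,0\big)^\top,\qquad b_1(m)\triangleq(0,\theta(m))^\top,\qquad\sigma(x)\triangleq\operatorname{diag}\big(\sqrt{u(x)}\,x_1,\,0\big).
$$
The function $\theta$ is 1-Lipschitz and takes values in $[0,1]$. The left-hand side of (3.1) is at most $2x_2\theta(m)+x_1^2\le1+|x|^2$, so Hypothesis 3.2 holds.

Suppose that $(m_t)$ is a solution starting from $\delta_{(1,0)}$, and put $z(t)\triangleq\int_0^t\theta(m_s)ds$. We first show that $m_t$ is concentrated on the line $\{x_2=z(t)\}$.

Take $\delta>0$ and $\tilde z\in C^1([0,T])$ with $\tilde z(0)=0$. The function $V\triangleq(x_2-\tilde z(t))^2+\delta x_1^2$ satisfies
$$
(\partial_t+L_t)V=2(x_2-\tilde z)(z'-\tilde z')\le V+(z'-\tilde z')^2.
$$
Lemma 5.1 gives
$$\int(x_2-\tilde z(t))^2m_t(dx)\le e^T\big(\delta+\|z'-\tilde z'\|_{L^2}^2\big).$$
Letting $\delta\to0$ and $\tilde z'\to z'$ in $L^2$ proves the assertion.

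Consequently, the first marginal of $m_t$ starts from $\delta_1$ and solves the equation with coefficients (6.1), where
$$
d=1,\qquad\kappa=0,\qquad v(t,y)=\frac1{\gamma(y+z(t)^2)+z(t)^2}.
$$
Let $\Lambda$ and $P$ refer to this marginal. Then
$$
z(t)=\int_0^t\big(1-\sqrt{1-\Lambda(s)}\big)ds. \tag{8.3}
$$

Suppose that $z(\tau)=0$ for some $\tau>0$. Then $z=0$ and $v=1/\gamma$ on $[0,\tau]$. Proposition 7.1, applied on $[0,\tau/2]$, gives $\Lambda(\tau/2)>0$. Since $\Lambda$ is nondecreasing, (8.3) yields $z(\tau)>0$, a contradiction.

Therefore $z>0$ on $(0,T]$. For each $s>0$, the function $v$ is bounded by $z(s)^{-2}$ on $[s,T]\times[0,\infty)$. By the third part of Lemma 6.1, $\Lambda$ is constant on $(0,T]$. This constant is zero, because
$$0\le\Lambda(t)\le P(t,1)\to P(0,1)=0\qquad\text{as }t\downarrow0.$$
Now (8.3) gives $z\equiv0$, which is again a contradiction. ∎
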